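\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb, amsfonts}
\usepackage{a4wide}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A square-root threshold for efficient and approximately\\ envy-free resource allocation with additive utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n$ agents with nonnegative additive utilities over indivisible resources, it is known to be $\Sigma_2^p$-complete to decide whether some allocation is both Pareto-efficient and envy-free. Call an allocation $\rho$-envy-free if no agent values another bundle at more than $\rho$ times his own. We study the problem of telling instances that have an efficient envy-free allocation from instances that do not even have an efficient $\rho$-envy-free allocation, and obtain three results:
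\begin{itemize}
\item With utilities written in binary, the problem is $\Sigma_2^p$-hard for every fixed $n\ge 100$ and $\rho=\sqrt n/10$. With utilities written in unary and $n$ part of the input, it is $\Sigma_2^p$-hard for $\rho=n^{1/2-\varepsilon}$, for every fixed $\varepsilon\in(0,1/2]$.
\item Whenever all resources can be allocated without envy, there is an efficient $O(\sqrt n)$-envy-free allocation, and this bound is tight. For $\rho=7500\sqrt n$ the problem is in $\mathsf{NP}$.
\item For every fixed $\varepsilon>0$, the problem can be solved in randomized polynomial time for a factor $\rho=O(n^{1/2+\varepsilon})$.
\end{itemize}
\end{abstract}

\section{Introduction}\label{section:introduction}

This paper is about dividing indivisible resources among $n$ agents with nonnegative additive utility functions. Two standard demands on such a division are {\it Pareto-efficiency} and {\it envy-freeness}. They cannot always be met together. Answering a question of Bouveret and Lang \cite{BL08}, de Keijzer \cite{K08} proved that it is $\Sigma_2^p$-complete to decide whether they can (see also \cite{KBKZ09}).

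That theorem treats the slightest envy as a failure. It leaves open the possibility that the difficulty disappears once some envy is tolerated. We measure envy by the ratio of Lipton et al.\ \cite{LMMS04}: an allocation is {\it $\rho$-envy-free} if nobody values another agent's bundle at more than $\rho$ times his own. The problem GAP-EEF($\rho$) asks us to tell instances with an efficient envy-free allocation from instances without an efficient $\rho$-envy-free allocation. For $\rho=1$ this is the problem of \cite{K08}, and it can only become easier as $\rho$ grows. We address two questions:
\begin{enumerate}
\item Up to which factor $\rho$ does GAP-EEF($\rho$) remain $\Sigma_2^p$-hard?
\item If all resources can be allocated without envy, how much envy may we have to accept in order to be efficient?
\end{enumerate}
We show that the answer to both is $\Theta(\sqrt n)$, where for the first we assume that $\mathsf{NP}\neq\Sigma_2^p$. Formal definitions follow in section \ref{preliminaries}. Familiarity with the polynomial hierarchy, basic linear programming and the usual tail bounds is taken for granted.

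The strongest refinements of the theorem of \cite{K08} that we know of are due to Bu and Tao \cite{BT26}. They prove $\Sigma_2^p$-completeness for a constant number of agents, and also for utility coefficients in $\{0,1,2\}$. Bliem, Bredereck and Niedermeier \cite{BBN16} study the parameterized complexity of the problem. These results restrict the instances and keep envy-freeness exact. As for relaxations, Caragiannis et al.\ \cite{CKMPSW19} show that there is always an efficient allocation that is envy-free up to one resource, which gives no bound on the ratio. Lim, Neoh and Teh \cite{LNT26} prove $\Sigma_2^p$-completeness for efficiency together with envy-freeness up to any resource, worthless ones included. We know of no earlier $\Sigma_2^p$-hardness result stated for a constant ratio $\rho>1$.

In section \ref{section:hardness} we prove that GAP-EEF($\sqrt n/10$) is $\Sigma_2^p$-hard for every fixed $n\ge100$. This uses large numbers. If the number of agents may grow, then coefficients bounded by $n$ suffice for hardness with factor $n^{1/2-\varepsilon}$. The same construction gives the lower bound for the second question.

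An upper bound of $n-1$ for the second question is easy, by the argument used for two agents in \cite{BT26}: an envy-free allocation of all resources gives each agent a $1/n$ fraction of his total utility, and Pareto-improvements preserve this. In section \ref{section:existence} we lower the bound to $O(\sqrt n)$.

In section \ref{section:algorithm} we deduce that GAP-EEF($7500\sqrt n$) is in $\mathsf{NP}$. So our hardness factor is optimal up to a constant, unless $\mathsf{NP}=\Sigma_2^p$. For a factor $O(n^{1/2+\varepsilon})$ we give a randomized polynomial time algorithm. It decides the problem, but it does not construct an efficient allocation. We have not tried to optimize any of the constants.

\section{Complexity of approximate envy-freeness among efficient allocations}\label{section:hardness}

We begin with the definitions that are used throughout the paper, and then turn to the hardness theorem.

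\subsection{Preliminaries}\label{preliminaries}

\begin{definition}[Instance and allocation]
An instance consists of a set $A$ of $n$ agents, a set $\mathcal O$ of $m$ resources, and a rational coefficient $u_i(o)\ge0$ for all $i\in A$ and $o\in\mathcal O$. The utility of agent $i$ for $S\subseteq\mathcal O$ is $u_i(S)=\sum_{o\in S}u_i(o)$. Agent $i$ {\it wants} $o$ if $u_i(o)>0$. An allocation $a$ assigns pairwise disjoint bundles $a(i)\subseteq\mathcal O$ to the agents. It is {\it complete} if the bundles cover $\mathcal O$.
\end{definition}

Coefficients are written in binary unless we say otherwise.

\begin{definition}[Pareto-efficiency]
An allocation $a$ is Pareto-efficient, or efficient for short, if no allocation $b$ has $u_i(b(i))\ge u_i(a(i))$ for all $i\in A$, with strict inequality for some $i$.
\end{definition}

No fairness condition is imposed on $b$. Note that in an efficient allocation, a resource that is wanted by anyone is held by an agent who wants it.

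\begin{definition}[$\rho$-envy-freeness]
For $\rho\ge1$, an allocation $a$ is $\rho$-envy-free if $u_i(a(j))\le\rho\,u_i(a(i))$ for all $i,j\in A$. It is envy-free if it is $1$-envy-free.
\end{definition}

\begin{definition}[GAP-EEF($\rho$) (i.e.\ efficient and envy-free allocation, gap variant)]
Let $\rho=\rho(n)\ge1$. An instance is a YES-instance of GAP-EEF($\rho$) if it has an efficient envy-free allocation. It is a NO-instance if it has no efficient $\rho$-envy-free allocation. The task is to distinguish these two cases. On all other instances either answer is allowed.
\end{definition}

This is a promise problem. A reduction to it must produce only YES- and NO-instances, and membership of $\mathsf{NP}$ or $\mathsf{BPP}$ requires correct behaviour only on YES- and NO-instances.

\subsection{$\Sigma_2^p$-hardness of GAP-EEF}

\begin{theorem}\label{hardness}
\leavevmode
\begin{enumerate}
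\item For every fixed $n\ge100$, GAP-EEF($\sqrt n/10$) is $\Sigma_2^p$-hard on instances with $n$ agents.
\item For every fixed $\varepsilon\in(0,1/2]$, GAP-EEF($n^{1/2-\varepsilon}$) is $\Sigma_2^p$-hard when $n$ is part of the input, even if $m\le 2n$ and all coefficients lie in $\{0,1,\ldots,n\}$.
\end{enumerate}
Both statements hold for instances that have a complete envy-free allocation.
\end{theorem}

\begin{proof}
As in \cite{K08}, we reduce from the complement of the $\Pi_2^p$-complete problem $\forall\exists$3CNF. Its input is a set $C$ of clauses with at most three literals each, over universal variables $X_\forall$ and existential variables $X_\exists$. The formula is {\it true} if every assignment to $X_\forall$ extends to an assignment that satisfies $C$.

Here is an outline. We encode the formula in a small instance, called a module, in which each agent holds one important resource. Approximate envy-freeness keeps these resources in place for as long as nothing enters the module from outside. We then take more copies of the module than there are outside resources that could enter them, so that one copy is always undisturbed. If the formula is true, that copy can be used for a Pareto-improvement. Lemmas \ref{locked} and \ref{open} make this precise for an arbitrary module. Lemmas \ref{numbers} and \ref{smallmodule} provide the module for statement 1, and lemma \ref{formulamodule} the module for statement 2.

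\begin{definition}[Modules and their states]
Consider an instance with agents $1,\ldots,\mu$, whose resources are {\it home resources} $h_1,\ldots,h_\mu$ and a set $Z$ of {\it loose resources}. The first $r$ agents, where $1\le r<\mu$, are called {\it inlets}, and $h_\mu$ is called the {\it output}. A {\it state} is an allocation that gives each $h_i$ to agent $i$ and each loose resource to an agent who wants it. The instance is a {\it $\rho$-module} if the following hold.
\begin{description}
\item[(M1)] For every $i$ we have $u_i(h_i)>\rho\,u_i(Z)$, and $u_i(h_j)=0$ for all $j>i$.
\item[(M2)] An inlet has coefficient $1$ for his home resource and wants nothing else.
\item[(M3)] Every loose resource is wanted by some agent, and all agents who want it have the same coefficient for it.
\item[(M4)] Every state is envy-free.
\end{description}
A state is {\it open} if the resources other than the output can be divided among the agents $r+1,\ldots,\mu$ so that each of them has at least his utility in that state. Otherwise it is {\it locked}.
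\end{definition}

In words, a state is open if the module can give up its output once the inlets have been compensated from outside. By (M1) and induction on $i$, every allocation has the following property:
\begin{quote}
$(*)$ If each agent of a module holds a home resource that he wants, then agent $i$ holds $h_i$ for all $i$.
\end{quote}

Given a $\rho$-module with $\rho\ge1$, let $s=\lceil(2r+1)\rho^2\rceil$. We build an instance $I$ from the following parts. All coefficients that are not mentioned are zero.
\begin{itemize}
\item There are $s+1$ disjoint copies of the module.
\item There are $s$ resources called {\it tokens}, $s$ resources called {\it coupons}, and one resource called the {\it anchor}. Every inlet of every copy has coefficient $1$ for every token.
\item There are $s$ agents called {\it relays}. The $k$th relay has coefficient $1$ for the $k$th token and for the $k$th coupon.
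\item There are $s+1$ agents called {\it watchers}. Each has coefficient $1$ for a private resource of his own, and coefficient $1$ for each of the $s+1$ outputs.
\item One agent, the {\it keeper}, has coefficient $1$ for the anchor.
\item One agent, the {\it collector}, has coefficient $1$ for each coupon, $r+1$ for each output, and $s$ for the anchor.
\end{itemize}
Thus $I$ has $(s+1)(\mu+2)+1$ agents and fewer than $(s+1)(\mu+|Z|+3)$ resources.

\begin{lemma}\label{locked}
The instance $I$ has a complete envy-free allocation. If the module has a locked state, then $I$ has an efficient envy-free allocation.
\end{lemma}
\begin{proof}
Choose a state and put every copy in that state. Give each relay his token, each watcher his private resource, the keeper the anchor, and the collector all coupons. Call this complete allocation $a$.

By (M4) there is no envy within a copy, and the agents of a copy other than its inlets want nothing outside it. Inlets, relays, watchers and the keeper have utility $1$ and value no bundle above $1$. The collector has utility $s$ and values no bundle above $\max\{s,r+1\}=s$. So $a$ is envy-free.

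Now let the state be locked, and let $b$ give every agent at least his utility in $a$. In $b$, each output is held by an agent of its own copy, since otherwise the state would be open. The keeper holds the anchor. Therefore the collector must hold all coupons, and then each relay must hold his token. It follows that no agent outside the copies is better off than in $a$.

Agent $i$ of a copy holds no token and has utility at least $u_i(h_i)>u_i(Z)$, so he holds a home resource that he wants. By $(*)$ all home resources are allocated as in $a$. By (M3) the total utility of each copy is then at most what it is in $a$. Hence nobody is better off in $b$, and $a$ is efficient.
\end{proof}

\begin{lemma}\label{open}
If every state of the module is open, then $I$ has no efficient $\rho$-envy-free allocation.
\end{lemma}
\begin{proof}
Suppose that $b$ is such an allocation. Every resource of $I$ is wanted by someone, so it is held by an agent who wants it.

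Call a copy {\it clean} if none of its agents holds a token. In a clean copy, each agent $i$ holds a home resource that he wants. Otherwise his utility would be at most $u_i(Z)$ while another agent holds $h_i$, and by (M1) this violates $\rho$-envy-freeness. By $(*)$, the restriction of $b$ to a clean copy is a state.

At most $s$ copies are not clean. So there is a clean copy, and at most $s$ outputs are held outside their copies. Some watcher therefore holds no output and has utility at most $1$. By $\rho$-envy-freeness for this watcher, the collector holds at most $\rho$ outputs.

The keeper holds the anchor, since he wants nothing else. So the collector has utility at least $s/\rho\ge(2r+1)\rho$. At most $(r+1)\rho$ of this comes from outputs. Hence he holds at least $r\rho\ge r$ coupons. Choose $r$ of them. Each of the corresponding relays holds his token, as otherwise he would have utility $0$ and envy the collector.

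Now give the chosen coupons to their relays, and give the tokens of these relays to the $r$ inlets of a clean copy, one each. The state of this copy is open. So its remaining agents can keep their utilities using only the resources of the copy other than the output. Give the output to the collector. He loses $r$ and gains $r+1$, and nobody else is worse off. This contradicts the efficiency of $b$.
\end{proof}

It remains to construct modules that have a locked state exactly when the formula is false. For statement 1 we pass through the question whether every integer in an interval is a subset sum. The hardness of that question is due to Eggermont and Woeginger \cite{EW12}. We include a proof because we need the left end of the interval to be a subset sum.

\begin{lemma}\label{numbers}
From a $\forall\exists$3CNF formula one can compute in polynomial time positive integers $q_1,\ldots,q_k$ and $L<R$ with the following properties. The set $Q$ of subset sums of $q_1,\ldots,q_k$ contains $L$, and it contains all of $L,L+1,\ldots,R$ if and only if the formula is true.
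\end{lemma}
\begin{proof}
Introduce a new universal variable $x_0$ and add $\neg x_0$ to every clause. This does not change whether the formula is true. Let $x_0,\ldots,x_{t-1}$ be the universal variables.

We start from the textbook reduction to subset sum, with one decimal position for each variable and each clause. Each literal gets a number with a $1$ in the positions of its variable and of the clauses that contain it, and zeros elsewhere. Each clause gets three numbers with a single $1$, in the position of that clause. Let $N$ have digit $1$ for every variable and digit $4$ for every clause. No carries can occur. So a set of literal numbers can be completed by clause numbers to the sum $N$ exactly when its literals form a satisfying assignment.

Multiply all numbers by $2^t$, and add $2^i$ to the number of the positive literal $x_i$ for $0\le i<t$. The added amounts total less than $2^t$. Hence, for $0\le y<2^t$, the integer $2^tN+y$ is a subset sum if and only if the assignment to the universal variables with binary code $y$ extends to a satisfying assignment. This holds for $y=0$, where $x_0$ is false. Take $L=2^tN$ and $R=L+2^t-1$.
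\end{proof}

Let $T=q_1+\cdots+q_k$, so that $L\le T$, and let $H=(\lceil\rho\rceil+1)T+R+1$. Our first module has $\mu=7$ agents, $r=3$ inlets, and loose resources $z_1,\ldots,z_k$. Its coefficients are in the following table, which has a column for each agent. A blank stands for zero.

\begin{center}
\begin{tabular}{r|c|c|c|c|c|c|c|}
 & $1$ & $2$ & $3$ & $4$ & $5$ & $6$ & $7$\\ \hline
$h_1$ & $1$ & & & $1$ & $H-T+L-1$ & & \\ \hline
$h_2$ & & $1$ & & $1$ & & $H-R-1$ & \\ \hline
$h_3$ & & & $1$ & & & $1$ & \\ \hline
$h_4$ & & & & $2$ & $H-1$ & & \\ \hline
$h_5$ & & & & & $H$ & & $1$\\ \hline
$h_6$ & & & & & & $H$ & $1$\\ \hline
$h_7$ & & & & & & & $1$\\ \hline
$z_j$ & & & & & $q_j$ & $q_j$ & \\ \hline
\end{tabular}
\end{center}

Conditions (M1)--(M3) can be read off from the table. In any state, agents 5 and 6 value each other's bundles at most $T<H$. In every other comparison, the other agent's bundle contains at most one wanted resource, which is worth no more than one's own home resource. This gives (M4).

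\begin{lemma}\label{smallmodule}
This module has a locked state if and only if the formula is false.
\end{lemma}
\begin{proof}
Consider a state in which the loose resources of agent 5 are worth $p\in Q$. Agent 5 has utility $H+p$ and agent 6 has utility $H+T-p$. We claim that the state is open if and only if $p<L$, or $p\ge R$, or $p+1\in Q$. In each of these cases there is a suitable division:
\begin{itemize}
\item If $p<L$, give $h_4$ to agent 4 and $h_5$ to agent 7. Agent 5 gets $Z\cup\{h_1\}$, worth $H+L-1$. Agent 6 gets $\{h_2,h_6\}$, worth at least $H+T$.
\item If $p\ge R$, give $h_4$ to agent 4 and $h_6$ to agent 7. Agent 6 gets $Z\cup\{h_2,h_3\}$, worth $H+T-R$. Agent 5 gets $\{h_1,h_5\}$, worth at least $H+T$.
\item If $p+1\in Q$, give $h_1$ and $h_2$ to agent 4, and $h_5$ to agent 7. Agent 5 gets $h_4$ and loose resources worth $p+1$. Agent 6 gets $h_3$, $h_6$ and the other loose resources.
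\end{itemize}
Conversely, suppose that $L\le p<R$ and that the state is open, and take a division that shows this. Without $h_6$, agent 6 can reach at most $H+T-R<H+T-p$, so he gets $h_6$. Agent 7 must then get $h_5$. Without $h_4$ and $h_5$, agent 5 can reach at most $H+L-1<H+p$, so he gets $h_4$. Agent 4 must then get $h_1$ and $h_2$. Now agent 5 needs loose resources worth at least $p+1$, and agent 6 needs loose resources worth at least $T-p-1$. So $p+1\in Q$, which proves the claim.

A locked state therefore exists if and only if some $p\in Q$ with $L\le p<R$ has $p+1\notin Q$. As $L\in Q$, this happens if and only if one of $L,\ldots,R$ is missing from $Q$. Now apply lemma \ref{numbers}.
\end{proof}

For $n\ge100$ take $\rho=\sqrt n/10$. Then $s=\lceil7n/100\rceil$, and $I$ has $9s+10\le0.63n+19\le n$ agents. We add agents who want nothing until there are exactly $n$. They receive nothing in an efficient allocation and never envy anyone. Statement 1 now follows from lemmas \ref{locked}, \ref{open} and \ref{smallmodule}.

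For statement 2, let $\rho$ be a positive integer. Our second module uses the idea of \cite{K08} that a chain of compensations can spell out a satisfying assignment. For each literal $l$ there is an inlet with home resource $g_l$. For each clause $c$ and each $l\in c$ there is an inlet with home resource $o_{c,l}$. For each $x\in X_\forall$ there is a loose resource $z_x$. Put
\[
N_l=\{g_l\}\cup\{o_{c,\neg l}\mid c\in C,\ \neg l\in c\}.
\]
The remaining agents come in the following order.
\begin{itemize}
\item The agent of a clause $c$ has coefficient $1$ for his home resource $o_c$ and for each $o_{c,l}$ with $l\in c$.
\item The agent of a literal $l$ has home resource $o_{\mathsf{set}(l)}$, and has coefficient $\rho$ for each resource in $N_l$. Let $x$ be the variable of $l$. If $x\in X_\exists$, his coefficient for $o_{\mathsf{set}(l)}$ is $\rho|N_l|$. If $x\in X_\forall$, it is $\rho|N_l|+1$, and he also has coefficient $1$ for $z_x$.
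\item The agent of a variable $x$ has coefficient $1$ for his home resource $o_x$, for $o_{\mathsf{set}(x)}$ and for $o_{\mathsf{set}(\neg x)}$.
\item The last agent has coefficient $1$ for each $o_c$ and each $o_x$, and coefficient $|C|+|X_\forall|+|X_\exists|$ for the output.
\end{itemize}
Conditions (M1)--(M3) are immediate. In a state, each agent wants at most one resource from any other agent's bundle, and values it no more than his home resource. So (M4) holds too. The states correspond bijectively to the assignments to $X_\forall$: a universal literal is false if its agent holds the loose resource, and true otherwise.

\begin{lemma}\label{formulamodule}
A state of this module is open if and only if its assignment to $X_\forall$ extends to an assignment that satisfies $C$.
\end{lemma}
\begin{proof}
Given a satisfying extension, divide the resources as follows. The agent of a true literal $l$ gets $N_l$, and also $z_x$ if its variable $x$ is universal. This is worth exactly his utility in the state. The agent of a false literal $l$ gets $o_{\mathsf{set}(l)}$ and $g_l$, and $g_l$ makes up for the possible loss of a loose resource. The agent of a variable gets $o_{\mathsf{set}(l)}$ for its true literal $l$. The agent of a clause $c$ gets $o_{c,l}$ for some true $l\in c$, which is available because $\neg l$ is false. The last agent gets all $o_c$ and all $o_x$. So the state is open.

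Conversely, take a division that shows the state to be open. The last agent must get all $o_c$ and all $o_x$. So the agent of each variable gets $o_{\mathsf{set}(l)}$ for at least one of its two literals $l$. Choose one such literal for each variable and declare it true. The agent of a true literal $l$ has lost his home resource, and all other resources that he wants are together worth exactly as much. Hence he gets all of $N_l$, and he held no loose resource in the state. Our assignment therefore extends that of the state. Finally, the agent of a clause $c$ gets some $o_{c,l}$ with $l\in c$. This resource lies in $N_{\neg l}$, so $\neg l$ is not true, and $c$ is satisfied.
\end{proof}

So this module, too, has a locked state if and only if the formula is false. The numbers $r$ and $\mu$ are linear in the size of the formula and do not depend on $\rho$. Let $K=(2r+2)(\mu+2)+1$ and choose $\rho=K^{\lceil1/\varepsilon\rceil}$. Then $I$ can be built in polynomial time. Its number $n$ of agents satisfies $\rho^2\le n\le K\rho^2$, so
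\[
n^{1/2-\varepsilon}\le\sqrt K\,\rho^{1-2\varepsilon}\le\rho .
\]
All coefficients are integers of size at most $\max\{s,\rho r+1,\mu\}\le n$, and $|Z|\le\mu$ gives $m\le2n$. Statement 2 now follows from lemmas \ref{locked} and \ref{open}.
\end{proof}

The theorem also settles the case where envy is measured by a difference instead of a ratio.

\begin{corollary}
For every fixed $\theta<1$ it is $\Sigma_2^p$-hard to distinguish instances with an efficient envy-free allocation from instances in which every efficient allocation $a$ has agents $i,j$ with
\[
u_i(a(j))-u_i(a(i))>\theta\max_{o\in\mathcal O}u_i(o).
\]
\end{corollary}
\begin{proof}
Fix $n\ge100$ such that $\rho=\sqrt n/10$ satisfies $1-1/\rho\ge\theta$. In an efficient allocation $a$ of a NO-instance, some agent $i$ has $V=\max_ju_i(a(j))>\rho\,u_i(a(i))$. Then $V-u_i(a(i))>(1-1/\rho)V$. Every resource that $i$ wants is allocated, so $V\ge\max_ou_i(o)$.
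\end{proof}

For $\theta=1$ there are no instances of the second kind, by the result of \cite{CKMPSW19} quoted in the introduction.

\section{Existence of efficient and $O(\sqrt n)$-envy-free allocations}\label{section:existence}

We now show that no construction can force essentially more envy than the one above. We need only a weak consequence of envy-freeness.

\begin{definition}[$\alpha$-ample allocation]
For $\alpha\ge1$, an allocation $a$ is $\alpha$-ample if $u_i(o)\le\alpha\,u_i(a(i))$ for all $i\in A$ and $o\in\mathcal O$.
\end{definition}

An envy-free allocation that is complete or efficient is $1$-ample, because every wanted resource lies in some bundle.

The following lemma merges two allocations into one. It is a variant of the known way to split resources that are claimed by at most two agents each \cite{CCK09,VW14}.

\begin{lemma}\label{mixing}
For any allocations $a$ and $b$ there are an allocation $c$ and integers $k_i\ge0$ with $\sum_ik_i\le n$, such that every agent $i$ has
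\[
u_i(a(i))\le2u_i(c(i))\qquad\text{and}\qquad u_i(b(i))\le2u_i(c(i))+(2k_i+1)\max_{o\in\mathcal O}u_i(o).
\]
\end{lemma}
\begin{proof}
Sort $a(i)$ and $b(i)$ by nonincreasing $u_i$. In each nonempty $a(i)$, {\it reserve} the first resource, and pair the second with the third, the fourth with the fifth, and so on. In each $b(i)$, pair the first with the second, the third with the fourth, and so on. The pairs form two matchings on $\mathcal O$, whose union is bipartite. So we can colour the resources red and blue in such a way that each pair has both colours.

Let $c(i)$ consist of the reserved and the red resources of $a(i)$, and the blue resources of $b(i)$ that are not reserved. These bundles are disjoint. From $a(i)$, agent $i$ gets at least the value of the resources in odd positions, which is at least $u_i(a(i))/2$. The blue resources of $b(i)$ are worth at least as much as those in even positions, hence at least $(u_i(b(i))-\max_ou_i(o))/2$. The lemma follows if we let $k_i$ be the number of reserved resources in $b(i)$.
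\end{proof}

\begin{theorem}\label{existence}
Every instance with an $\alpha$-ample allocation has an efficient allocation that is $7500\,\alpha\sqrt n$-envy-free.
\end{theorem}

\begin{proof}
Agents who want nothing can be given the empty bundle and ignored, so assume that there are none. Let $a$ be $\alpha$-ample. Scale the utility functions so that $u_i(a(i))=16$ for all $i$. Then every coefficient is at most $\beta=16\alpha$. Put $W=3\sqrt n$, and define
\[
f(x)=\begin{cases}
1-W+W\ln(Wx) & \text{if } 0<x\le1/W,\\
1-1/x & \text{if } 1/W\le x\le1,\\
0 & \text{if } 1\le x\le2\beta,\\
\ln(x/(2\beta)) & \text{if } x\ge2\beta,
\end{cases}
\qquad\quad w(x)=\max\{1,\min\{W,1/x\}\},
\]
with $f(0)=-\infty$. The function $f$ is nondecreasing. Write $f^+=\max\{f,0\}$ and $f^-=\max\{-f,0\}$. For $x>0$ and $0\le\varphi<1$ we have
\begin{gather}
w(x)-1\le f^-(x)\le1/x,\label{penalty}\\
f(x)-f((1-\varphi)x)\le w(x)\,\frac{\varphi}{1-\varphi}.\label{loss}
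\end{gather}
Here (\ref{penalty}) follows from the definitions and $\ln y\le y-1$. For (\ref{loss}), note that $t\,w(t)=\max\{t,\min\{Wt,1\}\}$ is nondecreasing in $t$. Hence $f'(t)\le w(t)/t\le x\,w(x)/t^2$ for $t\le x$, apart from the break points, and we integrate.

We use the collective utility function $F(b)=\sum_if(u_i(b(i)))$. Since $f$ is nondecreasing, its maximum is attained by a complete allocation. Among the complete maximizers, let $b$ have the largest sum of utilities. Then $b$ is efficient. Write $x_i=u_i(b(i))$ and $w_i=w(x_i)$. All $x_i$ are positive, because $F(b)\ge F(a)=0$.

We show that $b$ is the desired allocation. The main step is lemma \ref{floor}, which says that no $x_i$ is much smaller than $1/\sqrt n$. To prove it, we let a very poor agent take part of his bundle in a reference allocation, and let those who are harmed do the same. Lemmas \ref{totals} and \ref{repair} bound the damage that this causes. Lemma \ref{envy} then turns the lower bound on the utilities into an upper bound on envy.

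The reference allocation is the allocation $c$ that lemma \ref{mixing} gives for $a$ and $b$. Let $k_i$ be as in that lemma. Note that $u_i(c(i))\ge8$ for all $i$.

\begin{lemma}\label{totals}
Every agent $i$ has $f^+(x_i)-f(u_i(c(i)))\le1+k_i$. Moreover, $\sum_iw_i\le3n$.
\end{lemma}
\begin{proof}
Lemma \ref{mixing} gives $\max\{x_i,2\beta\}\le(k_i+5/2)\max\{u_i(c(i)),2\beta\}$. Taking logarithms proves the first claim, as $\ln(k_i+5/2)\le1+k_i$. Since $F(b)\ge F(c)$, it follows that
\[
\sum_if^-(x_i)=\sum_if^+(x_i)-F(b)\le\sum_if^+(x_i)-F(c)\le2n .
\]
The second claim now follows from (\ref{penalty}).
\end{proof}

The next definition borrows the random choice of one incoming edge per node that Kempe, Kleinberg and Tardos \cite{KKT03} use for the linear threshold model.

\begin{definition}[Keys, cascades and charges]
The {\it share} of a resource $o\in b(i)$ is $u_i(o)/x_i$. A resource is {\it dominant} if its share exceeds $1/2$. Independently, every agent $i$ draws a {\it key} from $b(i)$. If he has a dominant resource, then this is his key. Otherwise each resource of $b(i)$ is drawn with probability equal to its share.

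Let $P\subseteq A$, $h\in P$ and $S\subseteq c(h)$. The {\it cascade} $D_P(S)$ is the smallest set of agents and resources that contains $S$ and obeys the following rule: if it contains the key of an agent $i\notin P$, then it contains $i$ and all of $c(i)$.

The {\it charge} of agent $i$ is $1+k_i$. The charge of a resource in $b(i)$ is $2w_i$ times its share. We write $\sigma_P(S)$ for the expected total charge of $D_P(S)$, and $\sigma_P(o)$ for $\sigma_P(\{o\})$.
\end{definition}

By lemma \ref{totals}, all charges together amount to at most $2n+6n\le W^2$.

\begin{lemma}\label{repair}
Let $h\in P$ and $S\subseteq c(h)$.
\begin{enumerate}
\item $\sigma_P(S)=\sum_{o\in S}\sigma_P(o)$.
\item If $o\in c(h)$ is the dominant resource of an agent $h'\notin P$, then $\sigma_{P\cup\{h'\}}(c(h'))\le\sigma_P(o)$.
\item There are pairwise disjoint bundles $b'(i)\subseteq(b(i)\cup c(i))\setminus S$, for $i\notin P$, such that
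\[
\sum_{i\notin P}\bigl(f(x_i)-f(u_i(b'(i)))\bigr)\le\sigma_P(S).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For fixed keys, draw an arc from the key of $i$ to $i$, and arcs from $i$ to all resources of $c(i)$, for every $i\notin P$. Then $D_P(S)$ is the set of nodes reachable from $S$. Every node has at most one incoming arc, and the resources of $c(h)$ have none. So the sets $D_P(\{o\})$ with $o\in c(h)$ are pairwise disjoint, which proves 1. In the situation of 2, the resource $o$ is always the key of $h'$, so $D_{P\cup\{h'\}}(c(h'))\subseteq D_P(\{o\})$. This proves 2.

For 3, write $D=D_P(S)$. For $i\notin P$, let $b'(i)=c(i)$ if $i\in D$, and let $b'(i)=b(i)\setminus D$ otherwise. These bundles are disjoint from each other and from $S$. Call $f(x_i)-f(u_i(b'(i)))$ the {\it loss} of $i$. We show that the expected loss of $i$ is at most the expected charge of $(\{i\}\cup b(i))\cap D$. Summing over $i\notin P$ then shows that some choice of keys satisfies 3.

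Whenever $i\in D$, his loss is at most his own charge $1+k_i$, by lemma \ref{totals}.

Suppose that $i$ has a dominant resource. If $i\notin D$, then he keeps it, so $b(i)\cap D$ has total share $\varphi<1/2$. By (\ref{loss}) his loss is at most $2w_i\varphi$, which is the charge of $b(i)\cap D$.

Suppose that $i$ has no dominant resource, and condition on the keys of all other agents. These determine $D'=D_{P\cup\{i\}}(S)$, and $D'\subseteq D$. Let $\varphi$ be the total share of $b(i)\cap D'$. With probability $\varphi$ the key of $i$ lies in $D'$, and then $i\in D$. With probability $1-\varphi$ it does not. In that event $D=D'$, and by (\ref{loss}) the loss of $i$ is at most $w_i\varphi/(1-\varphi)$. His expected loss is therefore at most $\varphi(1+k_i)+w_i\varphi$, also when $\varphi=1$. The expected charge of $(\{i\}\cup b(i))\cap D$ is at least $\varphi(1+k_i)+2w_i\varphi$.
\end{proof}

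\begin{lemma}\label{floor}
Every agent $j$ has $x_j\ge1/(11W)$.
\end{lemma}
\begin{proof}
We let a sequence of agents pick resources from their bundles in $c$. We maintain a set $P$ of agents, a current agent $h\in P$, and a number $\lambda\in(1/2,W]$ such that $\sigma_P(c(h))\le\lambda^2$. At the start, $P=\{j\}$, $h=j$ and $\lambda=W$.

Call $o\in c(h)$ {\it cheap} if $\sigma_P(o)\le\lambda^2u_h(o)/4$. By part 1 of lemma \ref{repair}, the resources of $c(h)$ that are not cheap are together worth at most $4$ to $h$. So the cheap ones are worth at least $4$. Agent $h$ follows the first of these rules that applies.
\begin{description}
\item[(a)] If some $o\in c(h)$ has $u_h(o)\ge1$, he picks $o$.
\item[(b)] If some cheap $o$ has $u_h(o)\ge1/\lambda$, he picks $o$. Since (a) did not apply, $u_h(o)<1$, so $\lambda>1$ and $\sigma_P(o)\le\lambda^2/4$. We then halve $\lambda$.
\item[(c)] Otherwise every cheap resource is worth less than $1/\lambda<2$. He picks a set $S$ of cheap resources with $1/\lambda\le u_h(S)\le2/\lambda$, and the process stops. Here $\sigma_P(S)\le\lambda/2\le W$.
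\end{description}
After (a) or (b) we have $\sigma_P(o)\le\lambda^2$ for the current $\lambda$. If $o$ is the dominant resource of an agent $h'\notin P$, then we add $h'$ to $P$ and continue with him as the current agent. Part 2 of lemma \ref{repair} shows that the invariant is kept. Otherwise the process stops. Since $P$ grows, it stops eventually.

Define an allocation $b'$ in which every agent of the final set $P$ gets only what he picked. Each pick before the last lies in $c(h)\cap b(h')$ for some $h,h'\in P$. So it lies in no set $b(i)\cup c(i)$ with $i\notin P$. The agents outside $P$ are treated as follows.
\begin{itemize}
\item If the process stopped in (c), they get the bundles from part 3 of lemma \ref{repair}.
\item If it stopped after (a) or (b) with a resource $o$, each $i\notin P$ gets $b(i)\setminus\{o\}$. At most one of them loses anything, and in that case $o$ is not dominant. By (\ref{loss}), his term in $F$ drops by at most $W$.
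\end{itemize}
In both cases $b'$ is an allocation, and the contribution to $F$ of the agents outside $P$ drops by at most $W$.

An agent who followed (a) contributes at least $0$ to $F(b')$. By (\ref{penalty}), an agent who followed (b) or (c) contributes at least $-\lambda$, for the value of $\lambda$ at the time of his pick. These values are $W,W/2,W/4,\ldots$, so $P$ contributes at least $-2W$ to $F(b')$. On the other hand, every $i\in P\setminus\{j\}$ has a dominant resource in $b$, so that $x_i<2\beta$ and $f(x_i)\le0$. Altogether,
\[
F(b)\ge F(b')\ge F(b)-f(x_j)-3W .
\]
Thus $f(x_j)\ge-3W$. If $x_j<1/W$, this means that $\ln(Wx_j)\ge-2-1/W\ge-7/3$, and $e^{7/3}<11$.
\end{proof}

The last lemma adapts the transfer argument that \cite{CKMPSW19} uses for the Nash product.

\begin{lemma}\label{envy}
For distinct agents $i$ and $j$ we have $u_i(b(j))\le2W(3x_i+7\beta)/w_i$.
\end{lemma}
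\begin{proof}
Suppose not. Let $t=3\max\{x_i,2\beta\}$, so that $t+\beta\le3x_i+7\beta<u_i(b(j))$. Sort the resources of $b(j)$ that $i$ wants by nondecreasing $u_j(o)/u_i(o)$, and let $S$ be the shortest initial segment with $u_i(S)\ge t$. Then $u_i(S)\le t+\beta$, and by the choice of the order,
\[
\varphi=\frac{u_j(S)}{x_j}\le\frac{u_i(S)}{u_i(b(j))}<\frac{w_i}{2W}\le\frac12 .
\]
Move $S$ from $j$ to $i$. By (\ref{loss}), the term of $j$ in $F$ drops by at most $2W\varphi<w_i$. By (\ref{penalty}), the term of $i$ rises by at least $f(t)-f(x_i)=\ln3+f^-(x_i)>w_i$. This contradicts the maximality of $F(b)$.
\end{proof}

Lemma \ref{floor} gives $x_iw_i\ge\min\{Wx_i,1\}\ge1/11$. Together with $w_i\ge1$ and lemma \ref{envy}, this yields
\[
\frac{u_i(b(j))}{x_i}\le2W(3+77\beta)=6\sqrt n\,(3+1232\alpha)\le7500\,\alpha\sqrt n .\qedhere
\]
\end{proof}

Applying the first reduction of theorem \ref{hardness} to any true formula gives a matching lower bound.

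\begin{corollary}[from theorems \ref{hardness} and \ref{existence}]
Every instance with a complete envy-free allocation has an efficient $7500\sqrt n$-envy-free allocation. For every $n\ge100$, some instance with $n$ agents has a complete envy-free allocation but no efficient $(\sqrt n/10)$-envy-free allocation.
\end{corollary}

\section{Complexity of GAP-EEF above the square-root threshold}\label{section:algorithm}

By theorem \ref{existence}, an ample allocation certifies that an efficient allocation with bounded envy exists. Checking this certificate involves no test of efficiency.

\begin{corollary}\label{np}
GAP-EEF($7500\sqrt n$) is in $\mathsf{NP}$. In particular, it is not $\Sigma_2^p$-hard unless $\mathsf{NP}=\Sigma_2^p$.
\end{corollary}
\begin{proof}
Guess an allocation and check that it is $1$-ample. A YES-instance has such an allocation. By theorem \ref{existence}, a NO-instance does not.
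\end{proof}

For a slightly larger factor we can avoid the guessing. We use the following consequence of a result of Chakrabarty, Chuzhoy and Khanna.

\begin{theorem}[{\cite[Theorem 1]{CCK09}}]\label{cck}
For every fixed $\gamma>0$ there are an integer $K\ge1$ and a randomized polynomial time algorithm with the following property. On an instance with at most $M$ resources, it returns with probability at least $0.99$ an allocation whose minimum utility is at least $1/(KM^\gamma)$ times the largest possible minimum utility.
\end{theorem}

This guarantee depends on the number of resources, so we first reduce that number by sampling. Fix a rational $\varepsilon\in(0,1]$, let $K$ be the constant for $\gamma=\varepsilon/8$, and put
\[
\eta=\frac1{\lceil(16K)^2n^\varepsilon\rceil},\qquad\delta=\frac{\eta}{100n},\qquad M=\frac{600n^3}{\delta}=\frac{60000\,n^4}{\eta}.
\]

\begin{center}
\begin{tabular}{|rp{11.5cm}|}\hline
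 & {\bf Algorithm A:}\\
{\bf Input:} & An instance with $n$ agents.\\
{\bf Output:} & YES or NO.\\
{\bf Begin} & \\
{\bf 1.} & Ignore the agents who want nothing. Scale every other utility function so that its largest coefficient is $1$.\\
{\bf 2.} & Let $B$ be the set of remaining agents with $u_i(\mathcal O)\le6n^2$. If $B$ is empty, answer YES.\\
{\bf 3.} & Keep each resource $o$ independently with probability $p_o=\min\{1,\max_{i\in B}u_i(o)/\delta\}$. If more than $M$ resources are kept, answer NO.\\
{\bf 4.} & Form the {\it sample instance} with the agents of $B$, the kept resources and coefficients $u_i(o)/p_o$. Run the algorithm of theorem \ref{cck} on it.\\
{\bf 5.} & Answer YES if every agent of the sample instance gets utility at least $2\eta$, and NO otherwise.\\
{\bf End} & \\ \hline
\end{tabular}
\end{center}

\begin{theorem}\label{algorithm}
Algorithm A runs in polynomial time and solves GAP-EEF($60000\sqrt n/\eta$) with error probability at most $0.1$.
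\end{theorem}

\begin{proof}
The running time is clear from theorem \ref{cck}. Call a resource {\it fine} if $p_o<1$. For the agents of $B$, a fine resource has coefficients at most $\delta$, both in the original instance and in the sample instance. All other resources are always kept, with unchanged coefficients.

\paragraph{YES-instances.} We may assume that $B$ is nonempty. The expected number of kept resources is at most $\sum_{i\in B}u_i(\mathcal O)/\delta\le6n^3/\delta$. So step 3 answers NO with probability at most $0.01$.

Let $a$ be a $1$-ample allocation and let $i\in B$. In the sample instance, the value to $i$ of the kept part of $a(i)$ has mean $u_i(a(i))\ge1$ and variance at most $\delta\,u_i(a(i))$. By Chebyshev's inequality, it is below $1/2$ with probability at most $4\delta$. So, except with probability $4n\delta\le0.04$, the sample instance has an allocation with minimum utility at least $1/2$.

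We have $M^{\varepsilon/8}\le4n^{\varepsilon/2}\eta^{-1/8}$ and $\eta^{7/8}\le1/(16Kn^{\varepsilon/2})$. Hence $1/(2KM^{\varepsilon/8})\ge2\eta$. By theorem \ref{cck}, the answer is YES with probability at least $0.94$.

\paragraph{NO-instances.} Call a nonempty set $S\subseteq B$ {\it deficient} if, in the original instance, no fractional division of the fine resources gives every member of $S$ utility at least $\eta/2$. By the minimax theorem, a deficient set $S$ has weights $\pi_i\ge0$ with $\sum_{i\in S}\pi_i=1$ such that
\[
\sum_{o\text{ fine}}\max_{i\in S}\pi_iu_i(o)<\eta/2 .
\]
The corresponding sum in the sample instance has this number as its mean, and its terms are independent and lie in $[0,\delta]$. By the Chernoff bound, it reaches $\eta$ with probability at most $e^{-\eta/(6\delta)}\le e^{-16n}$. If it stays below $\eta$, then the fine resources of the sample instance cannot give utility $\eta$ to every member of $S$. With probability at least $1-2^ne^{-16n}>0.99$, this holds for all deficient sets at once. We show that the answer cannot then be YES.

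Suppose that it is. We first find an allocation $a$ of the original instance that gives every agent of $B$ utility at least $\eta/4$. This is trivial if $B$ is empty. Otherwise, consider the allocation returned in step 4, and let $S$ be the set of agents who get at least $\eta$ from its fine resources. The agents of $B\setminus S$ get at least $\eta$ from resources that are not fine, and they keep these in $a$. If $S$ is nonempty, then it is not deficient. So the polytope of fractional divisions of all fine resources among $S$ that give each member at least $\eta/2$ is nonempty. Apart from nonnegativity, it has one constraint per fine resource and one per member of $S$. A vertex of it therefore splits at most $|S|\le n$ resources. Discarding these costs each agent at most $n\delta\le\eta/4$, and this gives $a$.

Next, let $b$ be obtained by letting the agents take turns in a fixed order, each picking a best remaining resource. Agent $i$ values his own pick at least as much as any later pick, so $u_i(b(j))\le u_i(b(i))+1$ for all $j$. Hence $u_i(b(i))\ge u_i(\mathcal O)/n-1$. This is at least $6n-1$ for the agents outside $B$ who want something.

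Apply lemma \ref{mixing} to $a$ and $b$. The resulting allocation gives at least $\eta/8$ to the agents of $B$, and at least $(6n-1-(2n+1))/2\ge1$ to the other agents who want something. So it is $(8/\eta)$-ample. By theorem \ref{existence} there is an efficient $(60000\sqrt n/\eta)$-envy-free allocation, which is impossible in a NO-instance.
\end{proof}

\begin{corollary}[from theorem \ref{algorithm}]
For every fixed $\varepsilon>0$ there is a constant $K_\varepsilon$ such that GAP-EEF($K_\varepsilon n^{1/2+\varepsilon}$) is in $\mathsf{BPP}$.
\end{corollary}

\end{document}
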